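# The Price of Disjoint Discriminant Vectors in Fisher's LDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher's linear discriminant analysis summarizes $g$ groups by $g-1$ linear combinations of the features, with no loss of separation. For ease of interpretation it has been proposed that no feature should enter more than one combination. We determine the worst-case cost of this requirement when supports and weights are chosen optimally. If the within-group covariance has condition number at most $\kappa$, then $g-1$ disjoint vectors can always retain a fraction $(2+o(1))\log g/(\kappa g)$ of every pairwise squared Mahalanobis distance, and no more can be guaranteed. For normal data, the squared distance that ensures a vanishing misclassification rate rises from $4\log g$ to $2\kappa g$, and both constants are sharp. With $m\gg g$ weighted clusters of uncorrelated features, the fraction that can be retained in all directions at once is asymptotic to $1-m^{-2/(g-2)}$. Correlation divides the corresponding odds by exactly $\kappa$.

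## 1 Introduction

Fisher's linear discriminant analysis (FLDA) replaces $p$ features by $g-1$ scores while preserving the Mahalanobis distances between the $g$ group means. Sparse versions, such as that of Witten and Tibshirani (2011), limit the number of features in each score. A feature may still appear in several scores, which makes its role hard to describe.

Gaynanova, Booth and Wells (2013) use two devices that remove this overlap. They discard the features of each discriminant vector before computing the next one (their Appendix A.3), and they replace clusters of features by meta-features (their Section 3.4). In this way they describe four leukemia subtypes by three vectors on disjoint sets of features. Disjoint sets also underlie the classifier of Fraiman and Li (2021). We ask how much separation survives the *best possible* choice of disjoint vectors. We have not found this question in the literature.

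A small example shows that the loss can be large. Take $p=g\ge3$ uncorrelated features of unit variance, and let group $c$ have mean $e_c$. Among $g-1$ nonzero disjoint vectors, at least $g-2$ use a single feature. Their span therefore has a unit normal $w$ with at most two nonzero entries. Let $\delta$ be the projection of $w$ on $\mathbf 1^\perp$, which is the span of the mean differences. The fraction of $\|\delta\|^2$ that the scores retain is
$$1-\|\delta\|^2=(\mathbf 1^Tw)^2/g\le 2/g. \tag{1}$$
This example concerns a single contrast. We will see that a comparable loss can be forced on the distances between the groups themselves.

The closest earlier work is of three kinds. Asteris et al. (2015) study principal components with disjoint supports. They show that sequential elimination is suboptimal and approximate the best disjoint solution, whereas we compare that solution with the unrestricted one.

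In rate-distortion theory, the Gaussian source is the hardest to quantize under *average* squared error (see Lapidoth, 1997). Barnes, Han and Özgür (2019) bound the trace of the Fisher information in a quantized Gaussian sample. Our upper bounds use the same mechanism. An average gives no lower bound in a particular direction, however, and classification requires every pair of groups to stay apart.

Finally, Jain, Sah and Sawhney (2022) and Boedihardjo, Strohmer and Vershynin (2023) show that a random vector in the unit ball can be averaged over $m$ cells with covariance loss $O(1/\sqrt{\log m})$ in Frobenius norm. In our setting this gives a retained fraction $1-O(g/\sqrt{\log m})$ in all directions, which is informative only when $\log m$ is at least of order $g^2$. We obtain the correct order once $m\ge(1+\epsilon)g$, and the correct constant once $m/g\to\infty$.

Section 2 defines the retained separation and treats Fisher's criterion. Section 3 gives the main bounds, and Section 4 turns them into thresholds for classification. Section 5 discusses what remains open. The constructions are in Appendix A and the remaining proofs are in Appendix B.

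## 2 FLDA with Disjoint Supports

### 2.1 Retained separation

Throughout, $g\ge3$, $d=g-1$ and $m\ge d$. A *configuration* consists of distinct means $\mu_1,\dots,\mu_g\in\mathbb R^p$, for any $p$, and a positive definite within-group covariance $\Sigma_w$ with condition number at most $\kappa$. A *contrast* is a nonzero vector in the span of the differences $\mu_c-\mu_{c'}$. Sections 2 and 3 make no distributional assumptions, so they also apply to sample means and a positive definite covariance estimate.

Call a subspace $F\subseteq\mathbb R^p$ *disjoint* if it has a basis with pairwise disjoint supports. Sequential elimination produces a disjoint subspace of dimension at most $g-1$. Clustering into $m$ meta-features, with any weights, produces one of dimension at most $m$. The fraction of the squared Mahalanobis length of $\delta$ retained by the scores from $F$ is
$$\rho(F,\delta)=\max_{0\ne v\in F}\frac{(v^T\delta)^2}{(v^T\Sigma_wv)(\delta^T\Sigma_w^{-1}\delta)}.$$
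We study the best guarantees
$$\theta^{\rm pair}_\kappa(g,m)=\inf\,\sup_F\,\min_{c\ne c'}\rho(F,\mu_c-\mu_{c'}),\qquad
\theta^{\rm all}_\kappa(g,m)=\inf\,\sup_F\,\min_{\text{contrasts }\delta}\rho(F,\delta).$$
The infimum is over configurations, and the supremum is over disjoint $F$ with $\dim F\le m$. Without disjointness both quantities equal one.

Rescaling features preserves disjointness, so the case $\kappa=1$ covers every diagonal $\Sigma_w$. When $\Sigma_w=I$, let $X\in\mathbb R^{p\times d}$ have orthonormal columns whose span contains the contrasts, and write $x_j^T$ for its rows. (If $p<d$, take $F=\mathbb R^p$.) With $P_F$ the orthogonal projection on $F$,
$$\rho(F,Xa)=a^TM(F)a\quad\text{for }\|a\|=1,\qquad M(F)=X^TP_FX .$$

### 2.2 Fisher's criterion

Let $\Sigma_b$ be the between-group covariance. The $d$ vectors of FLDA attain $\sum_iv_i^T\Sigma_bv_i=\operatorname{tr}(\Sigma_w^{-1}\Sigma_b)$. For this total, the price of disjointness is easy to find exactly. Below, $\xi$ denotes a standard normal vector.

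**Proposition 1.** *Let $\Sigma_w$ be diagonal and put $\gamma_g=d^{-1}\,\mathbb E\max_{i\le d}\xi_i^2$. There are $v_1,\dots,v_d$ with disjoint supports and $v_i^T\Sigma_wv_i\le1$ such that*
$$\sum_iv_i^T\Sigma_bv_i\ge\gamma_g\operatorname{tr}(\Sigma_w^{-1}\Sigma_b).$$
*For every $g$, the constant $\gamma_g$ is the largest possible.*

*Remark:* We have $\gamma_3=1/2+1/\pi\approx0.82$, $\gamma_4=(1+2\sqrt3/\pi)/3\approx0.70$ and $\gamma_g\sim2\log g/g$. Proposition 1 still allows the scores to merge two groups completely.

## 3 Effect of disjointness on the separation between groups

### 3.1 All contrasts

Define
$$\psi(m)=1-m^{-2/(g-2)}.$$
When $\log m=o(g)$ we have $\psi(m)\sim2\log m/g$.

**Proposition 2.** *The following hold for all $g\ge3$ and $m\ge g-1$.*

*(a) $\theta_1^{\rm all}(g,m)\le\theta_1^{\rm pair}(g,m)\le\psi(em)\le(1+1/\log m)\,\psi(m)$.*

*(b) For each $\eta>0$ there is an integer $k_0$, depending only on $\eta$, such that $\theta_1^{\rm all}(g,m)\ge(1-\eta)\psi(m)$ whenever $m\ge k_0g$.*

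*(c) For an absolute constant $c_0>0$,*
$$\theta_1^{\rm all}(g,m)\ge c_0\Big(\frac{m-g+2}{m+1}\Big)^2\psi(m).$$

*Remark:* Guaranteeing half of the separation takes $2^{(1/2+o(1))g}$ meta-features. With 50 groups and 200 meta-features, no method can guarantee even 24%.

Part (b) is a statement about arbitrary subspaces. Every $d$-dimensional subspace of $\mathbb R^p$ has all its squared principal cosines with some disjoint $m$-dimensional subspace at least $(1-\eta)\psi(m)$. The proof maximizes $\log\det(M(F)-\beta I)$ minus a charge for each cluster. The shift $\beta I$ is the lower barrier of Batson, Spielman and Srivastava (2012), and exchange arguments for determinants are familiar from optimal design (Madan et al., 2019). The additional difficulty here is that a new cluster takes its features away from the existing ones.

### 3.2 Pairs of groups

By (1), $\theta_1^{\rm all}(g,g-1)\le2/g$, which is of smaller order than $\psi(g-1)$. Some extra vectors are therefore necessary in Proposition 2(b). For distances between groups, none are needed.

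**Proposition 3.** *As $g\to\infty$, uniformly in $m\ge g-1$,*
$$\theta_1^{\rm pair}(g,m)=(1+o(1))\,\psi(m).$$

For $m=g-1$ the bound is attained by the randomized polynomial-time construction of Appendix A.2.

### 3.3 Correlated features

Let
$$\phi_\kappa(t)=\frac{t}{t+\kappa(1-t)},$$
the map that divides the odds $t/(1-t)$ by $\kappa$.

**Proposition 4.** *(a) For all $g$, $m$ and $\kappa$, we have $\theta^{\rm all}_\kappa(g,m)=\phi_\kappa\big(\theta_1^{\rm all}(g,m)\big)$.*

*(b) For fixed $\kappa\ge1$, as $g\to\infty$,*
$$\theta^{\rm pair}_\kappa(g,g-1)=(2+o(1))\frac{\log g}{\kappa g}.$$

*Remark:* Scale $\Sigma_w$ to have smallest eigenvalue one. To retain a fraction $t$, the proof clusters the coordinates of the vectors $\{(1-t)I+t\Sigma_w\}^{-1}\mu_c$. A shrunken covariance matrix thus appears even though $\Sigma_w$ is known.

## 4 Effect on the misclassification rate

Suppose that the groups are $N(\mu_c,\Sigma_w)$, with equal priors and known parameters. Let $\Delta^2$ be the smallest squared Mahalanobis distance between two means. Let $\operatorname{err}(F)$ be the smallest misclassification rate of a rule that uses only the scores from $F$. It is attained by LDA on those scores.

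Say that a class of subspaces has *threshold* $t_g$ if, for every $\eta\in(0,1)$, the following hold as $g\to\infty$:

1. The infimum of $\operatorname{err}(F)$ over the class tends to zero, uniformly over configurations with $\Delta^2\ge(1+\eta)t_g$.
2. It stays bounded away from zero for some configurations with $\Delta^2=(1-\eta)t_g$.

**Proposition 5.** *Fix $\kappa\ge1$.*

*(a) Unrestricted subspaces of dimension at most $g-1$ have threshold $4\log g$.*

*(b) Disjoint subspaces of dimension at most $g-1$ have threshold $2\kappa g$.*

*(c) If $\kappa=1$ and $g-1\le m=e^{o(g)}$, disjoint subspaces of dimension at most $m$ have threshold $2g\log g/\log m$.*

Part (a) is the benchmark, and for equidistant means it is the classical threshold for orthogonal signals. At a given separation, Fisher's rule can always handle about $e^{\Delta^2/4}$ groups. With disjoint discriminant vectors the guaranteed number is only about $\Delta^2/(2\kappa)$. By (c), polynomially many meta-features improve this by just a constant factor when the features are uncorrelated.

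## 5 Discussion

The upper bounds apply to every method that ends with disjoint scores, whatever penalty, elimination order or clustering algorithm it uses. They are worst-case bounds. In the least favorable configurations there are many informative features, and each bears on many contrasts. Data in which each feature serves a single contrast may lose very little. We have also left estimation error aside.

Two questions remain open. For all contrasts with exactly $g-1$ vectors, Proposition 2(c) and (1) only place $\theta_1^{\rm all}(g,g-1)$ between a constant multiple of $\log g/g^3$ and $2/g$. Also, Proposition 2(b) is an existence result, and we have not shown that its clusters can be computed in polynomial time.

## Appendix A: Construction Details

In this appendix $X$ is any $p\times d$ matrix with $X^TX=I$.

### A.1. Clusters that retain every direction

Let $U$ be the squared first coordinate of a uniform unit vector in $\mathbb R^d$, so that $U\sim\mathrm{Beta}(\tfrac12,\tfrac{d-1}2)$.

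**Lemma 1.** *For $0<\eta<1/3$ and $0<t<1$ there is a disjoint $F$ with*
$$M(F)\succ(1-3\eta)tI,\qquad \dim F\le\max\Big\{\frac{256d}{\eta^3},\ \frac4{\eta\,\mathbb P(U\ge t)}\Big\}.$$

*Proof.* Put $\beta=(1-3\eta)t$ and $\alpha=\eta^2/128$. Among disjoint $F$ with $M(F)\succ\beta I$, maximize
$$\log\det(M(F)-\beta I)-\alpha\dim F. \tag{2}$$
The space $F=\mathbb R^p$ is feasible. A maximizer exists because the disjoint orthonormal systems of each size form a compact set, and (2) tends to $-\infty$ as $M(F)-\beta I$ becomes singular.

Let $v_1,\dots,v_k$ be a disjoint orthonormal basis of a maximizer $F$. Define
$$Q=(M(F)-\beta I)^{-1},\qquad Z=XQ^{1/2},\qquad \hat Z=P_FZ,\qquad R=Z-\hat Z,$$
with rows $z_j,\hat z_j,r_j$. Set
$$\Phi=\|Z\|_F^2=\operatorname{tr}Q,\qquad H=\|\hat Z\|_F^2=d+\beta\Phi .$$

*Step 1: deleting a cluster.* Deleting $v_i$ multiplies the determinant by $1-\|Z^Tv_i\|^2$, and is feasible if this factor is positive. Optimality gives $\|Z^Tv_i\|^2\ge1-e^{-\alpha}\ge\alpha/2$. Summing over $i$,
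$$k\le2H/\alpha. \tag{3}$$

*Step 2: a comparison inequality.* The rows of $\hat Z$ lie on $k$ lines through the origin. Let $\hat Z'$ be any matrix whose rows lie on $k'$ such lines. Grouping the rows by line shows that its columns lie in a disjoint $F'$ with $\dim F'\le k'$.

Put $R'=Z-\hat Z'$ and $D=R^TR-R'^TR'$. Since $Z^T(I-P_{F'})Z=R'^T(I-P_{F'})R'\preceq R'^TR'$, we have $Q^{1/2}(M(F')-\beta I)Q^{1/2}\succeq I+D$. Hence
$$\log\det(I+D)\le\alpha(k'-k)\qquad\text{whenever }I+D\succ0. \tag{4}$$

Apply (4) with the single row $\hat z_j$ replaced by $(1+s)\hat z_j$ and $k'=k$. Differentiating at $s=0$ gives $r_j^T\hat z_j=0$. Then apply it with $\hat z_j$ replaced by $z_j$, so that $D=r_jr_j^T$ and $k'=k+1$. Together these yield
$$z_j^T\hat z_j=\|\hat z_j\|^2,\qquad \|z_j\|^2-\|\hat z_j\|^2=\|r_j\|^2\le e^\alpha-1\le2\alpha. \tag{5}$$

*Step 3: opening a cluster.* We claim that for every unit vector $b$,
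$$\sum_j\big\{(1-\eta)(b^Tz_j)^2-\|\hat z_j\|^2\big\}_+\le2\alpha. \tag{6}$$
Let $S$ index the positive terms. For $C\subseteq S$, let $Z_C$ and $\hat Z_C$ be the submatrices with rows in $C$, and put
$$\sigma(C)=\|Z_C\|_{\rm op}^2,\qquad h(C)=\|\hat Z_C\|_F^2,\qquad \gamma(C)=\sigma(C)-h(C).$$
Then $h(C)\le(1-\eta)\sigma(C)$, so $\sigma(C)\le\gamma(C)/\eta$. The left side of (6) is at most $\gamma(S)$.

Suppose that $\gamma(S)>2\alpha$. By (5), adding one index to $C$ raises $\gamma(C)$ by at most $2\alpha$. Some $C\subseteq S$ therefore has $2\alpha<\gamma(C)\le4\alpha$. Replace $\hat Z_C$ by the best rank-one approximation $Z_1$ of $Z_C$. This uses one more line, and
$$D=Z_1^TZ_1-Z_C^T\hat Z_C-\hat Z_C^TZ_C+\hat Z_C^T\hat Z_C .$$
By (5), $\operatorname{tr}D=\gamma$. Moreover,
$$\|D\|_F\le\sigma+2\sqrt{\sigma h}+h\le4\gamma/\eta\le1/2.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\det(I+D)\ge\gamma-16\gamma^2/\eta^2\ge\gamma/2>\alpha .$$
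This contradicts (4) and proves (6).

*Step 4: averaging.* Take $b$ uniform on the sphere, so that $(b^Tz_j)^2$ has the law of $\|z_j\|^2U$. By (6) and subadditivity of the positive part,
$$\mathbb E\{(1-\eta)\Phi U-H\}_+\le2\alpha .$$
If $\eta t\Phi\le d$, then $H=d+\beta\Phi\le d/\eta$. Otherwise $H\le(1-2\eta)t\Phi$. In that case the expression in braces is at least $\eta t\Phi\ge\eta H$ on the event $U\ge t$, so $H\le2\alpha/\{\eta\,\mathbb P(U\ge t)\}$. In both cases (3) gives the stated bound. ∎

### A.2. Producing $g-1$ discriminant vectors

**Lemma 2.** *Given at most $g^2$ unit vectors $a\in\mathbb R^d$, there is a disjoint $F$ with $\dim F\le g-1$ and $a^TM(F)a\ge(2-o(1))\log g/g$ for all of them. The $o(1)$ depends only on $g$.*

Short rows of $X$ are grouped by random spherical caps, as in the rounding of Karger, Motwani and Sudan (1998). Long rows are merged at random, as in the sketch of Charikar, Chen and Farach-Colton (2002), and the failures are then repaired. We use the following inequality of Maurer (2003). For independent $Y_i\ge0$ and $t>0$,
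$$\mathbb P\Big(\sum Y_i\le\sum\mathbb EY_i-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EY_i^2}\Big). \tag{7}$$

*Proof.* Let $g$ be large and put $L=\log g$. Call a probability *negligible* if it is $O(e^{-L^2})$, so that it survives a union bound over $g^2$ vectors.

Discard zero rows. Call feature $j$ *light* if $\|x_j\|^2\le L^{-8}$, and *heavy* otherwise. There are at most $gL^8$ heavy features. Call $a$ light if $\sum_{j\text{ heavy}}(a^Tx_j)^2\le1/L$, and heavy otherwise.

*Step 1: clustering the light features.* In Steps 1–3, $j$ ranges over light features. Put $k=\lfloor g/2\rfloor$, $q=L^8/k$ and $\Lambda=(1+1/L)L^8$. Define $\tau$ by $\mathbb P(|\xi_1|>\tau)=q$, so that $\tau^2\sim2L$. Draw independent $u_1,\dots,u_k\sim N(0,I_d)$ and set
$$\chi(s)=\operatorname{sign}(s)1\{|s|>\tau\},\qquad \chi_{ij}=\chi(u_i^Tx_j/\|x_j\|).$$
Discard $j$ as *overloaded* if $\sum_i\chi_{ij}^2>\Lambda$. Each other $j$ independently joins at most one cluster, choosing $C_i$ with probability $\chi_{ij}^2/\Lambda$. Put $v_i=\sum_{j\in C_i}\|x_j\|\chi_{ij}e_j$.

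Fix a light $a$ and let $\delta=Xa$. We test with the vector $v=\sum_ib_iv_i$, where
$$f_i=\sum_j\delta_j\|x_j\|\chi_{ij},\qquad b_i=\operatorname{sign}(f_i)\min(|a^Tu_i|,L).$$

*Step 2: the random caps.* Let $G=(x_j^Tx_{j'})\preceq I$, and let $\Gamma$ be the associated correlation matrix. The normalized Hermite coefficients of $\chi$ satisfy $\hat\chi_0=0$ and $\sum_r\hat\chi_r^2=q$. By the Schur product theorem, $G\circ\Gamma^{\circ(r-1)}\preceq I$ for $r\ge1$. Therefore
$$\mathbb Ef_i^2=\sum_{r\ge1}\hat\chi_r^2\sum_{j,j'}\delta_j\delta_{j'}G_{jj'}\Gamma_{jj'}^{\,r-1}\le q .$$
Also,
$$\mathbb E(f_i\,a^Tu_i)=\mathbb E\{\xi_1\chi(\xi_1)\}\sum_j\delta_j^2\ge(1-1/L)q\tau .$$
We have $f_ib_i\ge f_i\,a^Tu_i-|f_i|(|a^Tu_i|-L)_+$. By the Cauchy–Schwarz inequality, the subtracted term has mean at most $\sqrt q\,e^{-L^2/4}=o(q)$. The variables $f_ib_i$ are independent and nonnegative, with second moments at most $L^2q$. By (7) with $t=L^8$, except with negligible probability,
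$$\Lambda^{-1}\sum_if_ib_i\ge(1-o(1))\tau. \tag{8}$$

Put $s_j=1+(\tau^2+2)\delta_j^2/\|x_j\|^2$. Since $\mathbb E(\xi_1^2\mid|\xi_1|>\tau)\le\tau^2+2$, we have $\mathbb E\chi_{ij}^2b_i^2\le qs_j$. Call $j$ *exceptional* if it is overloaded or if $\sum_i\chi_{ij}^2b_i^2>\Lambda s_j$. Both sums have independent terms in $[0,L^2]$, so by Chernoff's bound $j$ is exceptional with probability at most $2e^{-L^4/3}$. By Markov's inequality, except with negligible probability,
$$\sum_{j\text{ exceptional}}\|x_j\|^2\le g^{-2}. \tag{9}$$

*Step 3: the random assignment.* Condition on $u_1,\dots,u_k$ satisfying (8) and (9). The conditional mean of $v^T\delta$ differs from the left side of (8) only through overloaded features. By (9), the difference is at most $kL/(g\Lambda)\le1$. The conditional mean of $\|v\|^2$ is at most $d+\tau^2+3$.

Both $v^T\delta$ and $\|v\|^2$ are sums of independent terms indexed by $j$. The terms of the first are bounded by $|\delta_j|L^{-3}$ in absolute value. Those of the second lie in $[0,L^2\|x_j\|^2]$, and $\sum_jL^4\|x_j\|^4\le dL^{-4}$. By Hoeffding's inequality, deviations exceeding $1$ and $\sqrt d$, respectively, have negligible probability. Hence, with probability tending to one, every light $a$ has
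$$\frac{(v^T\delta)^2}{\|v\|^2}\ge(2-o(1))\frac Lg .$$

*Step 4: merging the heavy features.* Put $k'=\lfloor g/4\rfloor$ and $n=\lceil5L^8\rceil$. Pad the heavy features with zero rows until there are $N=nk'$ of them. Deleting the padding at the end cannot reduce the retained fraction. Partition these features uniformly at random into $k'$ clusters of size $n$. Give them independent weights $w_j$, uniform on $[-2,-1]\cup[1,2]$. Let $F_1$ be the span of the weighted clusters.

For a heavy $a$, now let $\delta$ be the restriction of $Xa$ to these features, scaled to unit length. It suffices to achieve $\|P_{F_1}\delta\|^2\ge\omega:=2L^2/g$. Let $T_i$ be the sum of $w_j\delta_j$ over cluster $i$. Since $\|P_{F_1}\delta\|^2\ge\sum_iT_i^2/(4n)$, failure implies
$$\sum_iT_i^2<4n\omega=g^{-1+o(1)}.$$

Write $s=\|\delta\|_\infty$, and suppose first that $s\le g^{-1/10}$. Given the partition, $\sum\mathbb ET_i^2\ge1$ and $\sum\mathbb ET_i^4\le16n^2s^2$. By (7), failure has negligible probability.

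Now suppose that $s=|\delta_1|>g^{-1/10}$, say. Failure forces $|T_i|<2\sqrt{n\omega}<s/2$ for the cluster containing feature 1. That cluster must then contain another $j$ with $|\delta_j|\ge s/(4n)$. There are at most $16n^2/s^2$ such $j$, and each falls in that cluster with probability at most $1/k'$. Given the partition and the other weights, $w_1$ must also lie in an interval of length $4\sqrt{n\omega}/s$. The failure probability is thus at most
$$\frac{16n^2}{k's^2}\cdot\frac{2\sqrt{n\omega}}s\le g^{-6/5+o(1)}.$$

*Step 5: repair.* By Markov's inequality, with probability tending to one at most $g^{9/10}$ heavy vectors fail. For each of them, add to $F_1$ the coordinate vectors of the $\lceil N\omega\rceil=g^{o(1)}$ largest entries of $|\delta|$. These entries carry at least a fraction $\omega$ of $\|\delta\|^2$. The enlarged space is still disjoint, because the added coordinates can be removed from their old clusters. Adding the light clusters gives a total dimension of at most $3g/4+g^{9/10+o(1)}\le g-1$. ∎

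## Appendix B: Proofs of Propositions 1–5

For any $p\times d$ matrix $A$ with rows $a_j$,
$$\max_{F\text{ disjoint},\ \dim F\le m}\operatorname{tr}(A^TP_FA)=\max_{\|b_1\|=\dots=\|b_m\|=1}\ \sum_j\max_i(b_i^Ta_j)^2. \tag{10}$$
Indeed, both sides equal the maximum of $\sum_i\|A_{C_i}\|_{\rm op}^2$ over partitions of the rows into at most $m$ sets. This linearization is used by Asteris et al. (2015).

Let $\nu_1,\dots,\nu_g\in\mathbb R^d$ be the vertices of a centered regular simplex, scaled so that
$$g^{-1}\sum_c\nu_c\nu_c^T=I,\qquad \|\nu_c-\nu_{c'}\|^2=2g\quad(c\ne c').$$
The least favorable means will be multiples of $X\nu_c$, with $X$ as in the next lemma.

**Lemma 3.** *For all $d$, $m$ and $\zeta>0$ there are $p$ and $X\in\mathbb R^{p\times d}$ with $X^TX=I$ such that, for all $b_1,\dots,b_m\in\mathbb R^d$,*
$$\sum_j\max_i(b_i^Tx_j)^2\le\mathbb E\max_i(b_i^T\xi)^2+\zeta\max_i\|b_i\|^2.$$

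*Proof.* Take independent copies $\xi^{(1)},\dots,\xi^{(p)}$ of $\xi$, with empirical second moment matrix $S_p$, and put $x_j=(pS_p)^{-1/2}\xi^{(j)}$. The functions $\max_i(b_i^T\xi)^2$ with $\|b_i\|\le2$ are continuous in $(b_i)$ and dominated by $4\|\xi\|^2$. They therefore obey the uniform law of large numbers. Since $S_p\to I$, almost surely the inequality holds for all large $p$ and all $(b_i)$ with $\max_i\|b_i\|=1$. The general case follows by homogeneity. ∎

**Proof of Proposition 1.** Rescale so that $\Sigma_w=I$, and write $\Sigma_b=AA^T$ with $A\in\mathbb R^{p\times d}$. In (10), take $m=d$ and let $b_1,\dots,b_d$ be a uniformly random orthonormal basis. The sum has mean $\gamma_g\sum_j\|a_j\|^2=\gamma_g\operatorname{tr}\Sigma_b$, which proves the lower bound.

For sharpness take $\mu_c=X\nu_c$ with equal priors and $X$ from Lemma 3, so that $\Sigma_b=XX^T$ has trace $d$. Šidák's (1967) inequality states that $\mathbb P(\max_i|b_i^T\xi|\le t)\ge\prod_i\mathbb P(|b_i^T\xi|\le t)$. Hence (10) is at most $d\gamma_g+\zeta$. Let $\zeta\to0$. ∎

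**Proof of Proposition 2.** (a) Take $\Sigma_w=I$ and $\mu_c=X\nu_c$, with $X$ from Lemma 3. The average of $\rho(F,\mu_c-\mu_{c'})$ over pairs is $\operatorname{tr}M(F)/d$.

For unit $b_i$, the variables $U_i=(b_i^T\xi)^2/\|\xi\|^2$ have the law of $U$ and are jointly independent of $\|\xi\|$. Since $U$ is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$, we have $\mathbb P(1-U_i\le s)\le s^{(d-1)/2}$. With $s_0=m^{-2/(d-1)}$, a union bound gives
$$\mathbb E(1-\max_iU_i)\ge\int_0^{s_0}(1-ms^{(d-1)/2})\,ds=\frac{d-1}{d+1}\,s_0\ge(em)^{-2/(d-1)}.$$
By (10) and Lemma 3,
$$\operatorname{tr}M(F)\le d\,\psi(em)+\zeta. \tag{11}$$
Let $\zeta\to0$. The last inequality in (a) holds because $x\mapsto\psi(e^x)$ is concave and vanishes at zero.

(b) The density of $U$ is $c_du^{-1/2}(1-u)^{(d-3)/2}$, where $c_d$ is at least a constant multiple of $\sqrt d$. The probability density proportional to $(1-u)^{(d-3)/2}$ on $[t,1]$ has mean at most $t+2/d$. Jensen's inequality for $u^{-1/2}$ therefore gives, for an absolute $c_1>0$,
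$$\mathbb P(U\ge t)\ge c_1(1-t)^{(d-1)/2}(dt+2)^{-1/2}.$$
Apply Lemma 1 with $t=\psi(m^{1-\eta})\ge(1-\eta)\psi(m)$. Here $(1-t)^{(d-1)/2}=m^{-(1-\eta)}$ and $dt\le4\log m$. Both terms in the dimension bound are thus at most $m$ once $m/g$ exceeds a constant depending on $\eta$. We obtain $M(F)\succeq(1-4\eta)\psi(m)I$. Replace $\eta$ by $\eta/4$.

(c) Let $k_0$ correspond to $\eta=1/2$ in (b). We may assume $m<k_0g$. The proof of (b) gives a disjoint orthonormal system $V\in\mathbb R^{p\times N}$ with $N\le k_0g$ and $M_0=X^TVV^TX\succeq\psi(m)I/2$. If $N\le m$ we are done. Otherwise put $n=m+1\le N$, and let $y_1,\dots,y_N$ be the rows of $V^TXM_0^{-1/2}$. They satisfy $\sum_iy_iy_i^T=I$.

It remains to select at most $m$ of these rows. Bounds of this type are known (Batson et al., 2012; Avron and Boutsidis, 2013), and (2) gives a short proof. Set
$$e^{-\alpha}=\frac{n-d}{2n},\qquad \frac\beta{1-\beta}=\frac{(n-d)^2}{4nN}.$$
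Maximize $\log\det(\sum_{i\in S}y_iy_i^T-\beta I)-\alpha|S|$ over the sets $S$ for which the matrix is positive definite. Let $Q$ be its inverse at a maximizer and $\Phi=\operatorname{tr}Q$, so that $\sum_{i\in S}y_i^TQy_i=d+\beta\Phi$.

Adding an index shows that $y_i^TQy_i\le e^\alpha-1$ for $i\notin S$. Hence $(1-\beta)\Phi\le d+N(e^\alpha-1)<Ne^\alpha$. Deleting an index shows that $y_i^TQy_i\ge1-e^{-\alpha}$ for $i\in S$. Hence
$$|S|(1-e^{-\alpha})\le d+\beta\Phi<\frac{n+d}2=n(1-e^{-\alpha}),$$
and $|S|\le m$. The corresponding columns of $V$ span a disjoint $F$ with $M(F)\succeq\beta M_0$. Finally, $\beta\ge(n-d)^2/(5nN)$ and $N\le k_0n$. ∎

**Proof of Proposition 3.** The upper bound is Proposition 2(a). For $m>g\log g$ the lower bound follows from Proposition 2(b). For $g-1\le m\le g\log g$ we have $\psi(m)\sim2\log g/g$, and we apply Lemma 2 to the unit vectors $a$ with $Xa\propto\mu_c-\mu_{c'}$. ∎

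The last two proofs use the configurations
$$\Sigma_w=XX^T+\kappa(I-XX^T),\qquad \mu_c=\Delta X\nu_c/\sqrt{2g}, \tag{12}$$
in which all pairwise squared Mahalanobis distances equal $\Delta^2$. Let $V$ be an orthonormal basis of any subspace $F$, and put $Y=X^TV$. Then $V^T\Sigma_wV=\kappa I-(\kappa-1)Y^TY$ and $M(F)=YY^T$. So for unit $a$,
$$\rho(F,Xa)=a^TY\{\kappa I-(\kappa-1)Y^TY\}^{-1}Y^Ta=a^T\phi_\kappa(M(F))\,a. \tag{13}$$

Put $K=\Delta^2\phi_\kappa(M(F))/(2g)$. By (13), the means of the whitened scores are isometric to the points $K^{1/2}\nu_c$, whose covariance is $K$. The normal law maximizes entropy for a given covariance, so the mutual information between group and scores is at most $\frac12\log\det(I+K)$. Fano's inequality gives
$$\operatorname{err}(F)\ge1-\frac{\frac12\log\det(I+K)+\log2}{\log g}. \tag{14}$$

**Lemma 4.** *Fix $\kappa\ge1$ and $s\in(0,1)$. There is $c_2>0$ such that, for all large $g$, some configuration (12) with $\Delta^2=2s\kappa g$ has $\operatorname{err}(F)\ge c_2$ for every disjoint $F$ of dimension at most $g-1$.*

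*Proof.* Fix $0<\epsilon<\min(1/\kappa,1-s)$, and take $X$ from Lemma 3 with $m=d$ and $\zeta=\epsilon$. Write $M=M(F)$ and $A=\{I-(1-\epsilon)M\}^{-1}\preceq I/\epsilon$. By (10) applied to $XA^{1/2}$ and by Lemma 3, there are unit vectors $b_1,\dots,b_d$ with
$$\operatorname{tr}A-d=(1-\epsilon)\operatorname{tr}(AM)\le(1-\epsilon)\,\mathbb E\max_i(b_i^TA^{1/2}\xi)^2+1 .$$
Put $A_i=A^{1/2}\{I-(1-\epsilon)b_ib_i^T\}A^{1/2}$, which is positive definite with determinant $\epsilon\det A$. Rearranging and using Jensen's inequality,
$$-1\le\mathbb E\max_i(\|\xi\|^2-\xi^TA_i\xi)\le2\log\sum_i\mathbb E\,e^{(\|\xi\|^2-\xi^TA_i\xi)/2}=2\log d-\log(\epsilon\det A).$$
Thus $\log\det A\le2\log g+O(1)$.

Since $\kappa\phi_\kappa(t)=t/\{1-(1-1/\kappa)t\}$ and $\epsilon<1/\kappa$, we have $I+(1-\epsilon)\kappa\phi_\kappa(M)\preceq A$. Since $s<1-\epsilon$, there is $c_2>0$ with
$$\log(1+sx)\le(1-2c_2)\log\{1+(1-\epsilon)x\}\qquad(0\le x\le\kappa).$$
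Here $K=s\kappa\phi_\kappa(M)$, so $\frac12\log\det(I+K)\le(1-2c_2)\log g+O(1)$. Now apply (14). ∎

A union bound would give the next lemma with $8$ in place of $4$. To obtain the sharp constant we combine a threshold argument, in the spirit of Tillich and Zémor (2004), with the identity of Guo, Shamai and Verdú (2005). That identity states that, for a square integrable $y$ independent of $\xi$,
$$I(y;\sqrt t\,y+\xi)=\frac12\int_0^t\operatorname{mmse}(s)\,ds,\qquad \operatorname{mmse}(s)=\mathbb E\|y-\mathbb E(y\mid\sqrt s\,y+\xi)\|^2. \tag{15}$$

**Lemma 5.** *Fix $\eta>0$. If $y_1,\dots,y_g$ have pairwise squared distances at least $D=(4+\eta)\log g$, then the Bayes error for the equally likely groups $N(y_c,I)$ tends to zero as $g\to\infty$, uniformly over such points.*

*Proof.* Choose $\zeta\in(0,1/2)$ with $(4+\eta)(1-2\zeta)^2>4$. For a set $S$ of at least two groups and $c\in S$, let
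$$f_{c,S}(z)=\max_{c'\in S\setminus\{c\}}\frac{2z^T(y_{c'}-y_c)}{\|y_{c'}-y_c\|^2}.$$
This function is $2/\sqrt D$-Lipschitz. By Gaussian concentration, $f_{c,S}(\xi)$ deviates from its mean by more than $\zeta/2$ in a given direction with probability at most $\epsilon_g=e^{-\zeta^2D/32}$.

We claim that, for large $g$, every such $S$ contains a $c$ with $\mathbb Ef_{c,S}(\xi)\le1-\zeta$. Suppose not. Draw $c$ uniformly from $S$ and observe $\sqrt s\,y_c+\xi$, where $0<s\le(1-2\zeta)^2$. The Bayes rule picks the nearest mean and errs whenever $f_{c,S}(\xi)>\sqrt s$. Its error is therefore at least $1-\epsilon_g$. A draw $c'$ from the posterior errs at least as often, so
$$\operatorname{mmse}(s)=\tfrac12\mathbb E\|y_c-y_{c'}\|^2\ge(1-\epsilon_g)D/2 .$$
By (15), $\log g\ge(1-\epsilon_g)(1-2\zeta)^2D/4$. This is false for large $g$, which proves the claim.

Applying the claim repeatedly, relabel the groups so that each $c<g$ has this property in $S=\{c,\dots,g\}$. Let $p_c$ be the density of group $c$. Telescoping the maximum shows that the Bayes error equals
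$$\frac1g\int\Big(\sum_cp_c-\max_cp_c\Big)=\frac1g\sum_{c<g}\int\min\Big(p_c,\max_{c'>c}p_{c'}\Big).$$
At any point $y_c+z$ with $f_{c,S}(z)\le1-\zeta/2$, we have $p_{c'}/p_c\le e^{-\zeta D/4}$ for all $c'>c$. Each integral on the right is therefore at most $\epsilon_g+e^{-\zeta D/4}$. ∎

**Proof of Proposition 4.** *Lower bounds.* Scale so that $I\preceq\Sigma_w\preceq\kappa I$. Fix $\theta\in(0,1)$ and put
$$t=\phi_\kappa(\theta),\qquad W=(1-t)I+t\Sigma_w,\qquad r=1-t+t\kappa .$$
Then $r\theta=t\kappa$, $W\preceq rI$ and $W\preceq\Sigma_w$.

For $\delta\ne0$ let $w=W^{-1}\delta$. The matrix $A=rI-W+\delta\delta^T/(\delta^Tw)$ is positive semidefinite and satisfies $Aw=rw$. So if $(v^Tw)^2\ge\theta\|v\|^2\|w\|^2$, then $v^TAv\ge r\theta\|v\|^2=t\kappa\|v\|^2$. Since $rI-W=t(\kappa I-\Sigma_w)$, this says that
$$(v^T\delta)^2\ge t\,(v^T\Sigma_wv)(\delta^TW^{-1}\delta)\ge t\,(v^T\Sigma_wv)(\delta^T\Sigma_w^{-1}\delta).$$
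Thus a subspace that retains a fraction $\theta$ for the means $W^{-1}\mu_c$ under identity covariance retains a fraction $\phi_\kappa(\theta)$ in the original configuration. Hence $\theta_\kappa\ge\phi_\kappa(\theta_1)$, both for pairs and for all contrasts. With Proposition 3, this gives the lower bounds in (a) and (b).

*Upper bound in (a).* Take any configuration with identity covariance, and let the columns of $X$ be an orthonormal basis of the span of its contrasts. Keep the means and replace the covariance by the one in (12). By (13), which holds for any number of columns, the smallest retained fraction changes from $\lambda_{\min}(M(F))$ to $\phi_\kappa(\lambda_{\min}(M(F)))$ for every $F$. The bound follows because $\phi_\kappa$ is continuous and increasing.

*Upper bound in (b).* Take the configuration of Lemma 4. Its error is bounded away from zero for every disjoint $F$ of dimension at most $g-1$. By Lemma 5, each such $F$ has a pair of groups with
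$$2s\kappa g\,\rho(F,\mu_c-\mu_{c'})\le(4+o(1))\log g .$$
Let $s\to1$. ∎

**Proof of Proposition 5.** Suppose that $\Delta^2\ge(1+\eta)t_g$. Choose $F$ by FLDA in case (a), by Proposition 4(b) in case (b), and by Proposition 3 in case (c). In each case the means of the whitened scores have pairwise squared distances at least $(4+4\eta-o(1))\log g$. By Lemma 5, $\operatorname{err}(F)\to0$.

Now let $\Delta^2=(1-\eta)t_g$. Case (b) is Lemma 4 with $s=1-\eta$. For the other two cases use (12) with $\kappa=1$, so that
$$\tfrac12\log\det(I+K)\le\frac{\Delta^2\operatorname{tr}M(F)}{4g}.$$
In case (a), $\operatorname{tr}M(F)\le g$. In case (c), take $X$ from Lemma 3 with $\zeta=1$, so that $\operatorname{tr}M(F)\le(2+o(1))\log m$ by (11). Either way the right side is at most $(1-\eta+o(1))\log g$, and (14) gives $\operatorname{err}(F)\ge\eta-o(1)$. ∎
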